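# What does balanced attention compute? Early-Stopped Optimal Transport and Stable Marriage

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly stochastic attention replaces the softmax by the output of an entropic optimal transport (OT) solver. Softmax transformers of constant depth are confined to the circuit class $\mathsf{TC}^0$, but the power of this replacement has been unknown. We show that it depends on when the solver stops. With polynomially many gradient steps on the dual problem, padded transformers recognize exactly $\mathsf{CC}$, the class for which stable marriage is complete. With polynomially many Sinkhorn steps they recognize at least $\mathsf{CC}$, and exactly $\mathsf P$ if the keys have learned capacities. At convergence they recognize only the languages that reduce to bipartite matching, all of which lie in $\mathsf{NC}$. These results hold with a constant output margin and logarithmic precision. Under standard conjectures, an unfinished solver is therefore strictly more expressive than the OT solution that it approaches.

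## 1 Introduction

Circuit complexity gives a precise account of what a transformer computes in one forward pass. At constant depth, softmax transformers lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023; Chiang, 2025). With padding tokens, averaging-hard attention attains this class, and $O(\log^k n)$ layers give $\mathsf{TC}^k$ (Merrill and Sabharwal, 2025). These results use the fact that every row of an attention matrix is normalized separately.

*Balanced attention* also controls how much attention each key receives. In the Sinkformer of Sander et al. (2022), rows and columns are normalized alternately. The number of iterations interpolates between the softmax and a doubly stochastic OT plan. Which languages can be recognized along this interpolation? We know of no earlier characterization, either for a growing number of iterations or for the limit.

### 1.1 Computing on the Way to the Optimum

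An OT solver gives every key a bias and lowers the biases of overloaded keys. Suppose that a query assigned to key $q$ may also attend to key $p$. If $p$ has the much higher bias, it attracts the query, and the solver moves the two biases to their average. If $q$ has the much higher bias, almost nothing happens. The solver thus performs *one-way averaging*.

One such operation transfers half of a difference, so repeated use seems to destroy information. The loss can be avoided by storing each bit in several keys. Averaging two high keys against two low keys, pair by pair, transfers $5/8$ of the difference. With $k$ keys on each side the fraction is $1-O(k^{-1/2})$. The result is an almost exact *comparator*, a gate that swaps two bits when they are out of order. For gradient descent we also prove the converse: comparators can reproduce the entire trajectory.

### 1.2 Contributions

**Contribution (1): Gradient steps.** Approximating a given iterate of gradient descent on the entropic OT dual is complete for $\mathsf{CC}$. This determines the power of the corresponding transformers.

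**Contribution (2): Sinkhorn steps.** The standard Sinkformer also evaluates every comparator circuit. With learned capacities, each Sinkhorn step evaluates two layers of an arbitrary monotone circuit.

**Contribution (3): The limit.** Converged attention has exactly the power of bipartite matching.

| Normalization | Languages recognized |
|---|---|
| Softmax (known) | $\mathsf{TC}^0$ |
| Polynomially many gradient steps | $\mathsf{CC}$ |
| Polynomially many Sinkhorn steps, equal capacities | between $\mathsf{CC}$ and $\mathsf P$ |
| Polynomially many Sinkhorn steps, learned capacities | $\mathsf P$ |
| Run to convergence | $\mathsf{TC}^0(\mathrm{Match})\subseteq\mathsf{NC}\cap\mathsf{CC}$ |

We do not determine the third row exactly.

## 2 Background

### 2.1 Balanced Attention

Let $S\in\mathbb R^{N\times N}$ be a matrix of logits, with rows indexed by queries and columns by keys. The keys have *capacities* $b=N\operatorname{softmax}(\beta)$, where $\beta\in\mathbb R^N$. Equal capacities means $b=\mathbf 1$. For a bias vector $v$, define the attention matrix and the *loads* by

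$$
A(v)_{ij}=\frac{e^{S_{ij}+v_j}}{\sum_k e^{S_{ik}+v_k}},\qquad c(v)=A(v)^\top\mathbf 1 .
$$

Exactly one matrix $A(v)$ has loads $b$. We denote it by $A_\infty$. It minimizes

$$
\Phi(X)=\sum_{ij}X_{ij}(\ln X_{ij}-S_{ij})
$$

over nonnegative matrices with row sums $\mathbf 1$ and column sums $b$. The corresponding biases minimize the convex dual objective

$$
\Psi(v)=\sum_i\ln\sum_j e^{S_{ij}+v_j}-b^\top v,
$$

whose gradient is $c(v)-b$ (Peyré and Cuturi, 2019). Starting from $v_0=0$, gradient descent and Sinkhorn's algorithm are

$$
v_{t+1}=v_t+\gamma\,(b-c(v_t)),\qquad 0<\gamma\le 1/N, \tag{G}
$$

$$
v_{t+1}=v_t+\ln b-\ln c(v_t). \tag{S}
$$

The step size in (G) is the usual one for an $N$-smooth function. We write $A_t=A(v_t)$, so $A_0$ is softmax attention. With equal capacities, (S) is the Sinkformer head with $2t+1$ normalizations. Learned marginals were used by Zhang et al. (2023).

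### 2.2 Circuit Classes

All circuit families have polynomial size and are logspace-uniform. The classes $\mathsf{AC}^k$ and $\mathsf{TC}^k$ allow depth $O(\log^k n)$ and unbounded fan-in, and $\mathsf{TC}^k$ also allows threshold gates. Their union over $k$ is $\mathsf{NC}$. Iterated sums and products, division, and approximations of $\exp$ and $\ln$ are computable in $\mathsf{TC}^0$ (Hesse et al., 2002).

The class $\mathsf{TC}^0(\mathrm{Match})$ adds gates that test whether a bipartite graph has a perfect matching. It lies in $\mathsf{NC}$ because that test does (Chatterjee et al., 2026; see also Kopparty and Saraf, 2026).

A *comparator circuit* applies gates $(x,y)\mapsto(x\wedge y,\,x\vee y)$ to pairs of wires, with no fan-out. Each wire starts with a constant, an input bit or a negated input bit. The class $\mathsf{CC}$ consists of the problems that are logspace-reducible to evaluating such circuits. It satisfies $\mathsf{NL}\subseteq\mathsf{CC}\subseteq\mathsf P$, and stable marriage is complete for it (Mayr and Subramanian, 1992). We use two results of Cook, Filmus and Lê (2014).

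- Every language in $\mathsf{CC}$ has a uniform family of comparator circuits.
- Uniform $\mathsf{AC}^0$ circuits with oracle gates for comparator circuit evaluation compute exactly $\mathsf{CC}$. Hence a constant number of stages, each a logspace computation or a batch of such evaluations, stays in $\mathsf{CC}$.

They conjecture that $\mathsf{CC}\not\subseteq\mathsf{NC}$.

### 2.3 Transformer

An input $w\in\{0,1\}^n$ is padded with blanks to $N=\mathrm{poly}(n)>n$ tokens. Each token holds a positional encoding and one further coordinate, which is $2w_j-1$ on input tokens and $0$ on blanks. A layer computes

$$
Z\leftarrow Z+\sum_h A^hZW_V^h
$$

and then applies a residual, tokenwise ReLU network with one hidden layer. Head $h$ uses the logits $ZW_Q^h(ZW_K^h)^\top$ and the vector $\beta=Z\theta^h$.

The numbers of layers and heads are constant, and all widths are polynomial. Weights, encodings and step sizes are rationals with $O(\log n)$ bits. A logspace machine prints them, together with the step counts, on input $1^n$. The transformer recognizes a language if a fixed coordinate of the last token is at least $1/2$ on the language and at most $-1/2$ outside it.

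### 2.4 Notations

| Class | Matrix returned by each head |
|---|---|
| $\mathsf{Grad}[T]$ | $A_t$ from (G), for a prescribed $t=O(T(n))$ |
| $\mathsf{Sink}[T]$ | $A_t$ from (S), for a prescribed $t=O(T(n))$ |
| $\mathsf{Limit}$ | $A_0$ or $A_\infty$ |

Different heads may use different $t$, including $t=0$. The subscript "eq" restricts a class to equal capacities. We write $z^+=\max(z,0)$.

## 3 The Power of Balanced Attention

The first theorem identifies what can be computed along the path of gradient descent.

> **Theorem 3.1 (Gradient steps).**
> $$\mathsf{Grad}[\mathrm{poly}]=\mathsf{Grad}_{\rm eq}[\mathrm{poly}]=\mathsf{CC}.$$

The difficulty in the upper bound is that all $N$ queries read every bias, while a comparator circuit cannot copy a value. We write the biases in unary and divide their digits among the queries. With suitable priorities, a query that greedily removes its best digits subtracts its row of softmax weights, scaled by $\gamma$.

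Links between entropic OT and auctions go back to Kosowsky and Yuille (1994). Moore and Machta (2000) proved $\mathsf{CC}$-completeness for a discrete particle process. Here the complete problem is a smooth convex iteration.

> **Theorem 3.2 (Sinkhorn steps).** For every $k\ge0$,
> $$\mathsf{CC}\subseteq\mathsf{Sink}_{\rm eq}[\mathrm{poly}],\qquad \mathsf{Sink}[\mathrm{poly}]=\mathsf P,\qquad \mathsf{AC}^k\subseteq\mathsf{Sink}[\log^k n]\subseteq\mathsf{TC}^k.$$

In both theorems, the constructions for $\mathsf{CC}$ and $\mathsf P$ have constant width. They use one softmax layer to distribute the input bits, followed by a single balanced head.

> **Theorem 3.3 (Converged attention).**
> $$\mathsf{Limit}=\mathsf{Limit}_{\rm eq}=\mathsf{TC}^0(\mathrm{Match})\subseteq\mathsf{NC}\cap\mathsf{CC}.$$

The ingredients of the last theorem are classical. In particular, Linial et al. (2000) showed that matrix scaling detects perfect matchings. Its role is to give the following comparison.

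- Unless $\mathsf{CC}\subseteq\mathsf{NC}$, early-stopped Sinkformers recognize strictly more languages than converged ones.
- With learned capacities, the same holds unless $\mathsf P=\mathsf{NC}$.

Under the respective assumptions, no model contained in $\mathsf{NC}$ can reproduce an early-stopped head, even to constant accuracy. This includes log-precision softmax transformers of polylogarithmic depth. An earlier example of a sequential algorithm for a parallelizable problem is Gaussian elimination with pivoting (Vavasis, 1989).

## 4 Discussions

We characterized balanced attention after polynomially many gradient steps, after polynomially many Sinkhorn steps with learned capacities, and at convergence. Both ends of the interpolation between softmax and OT are parallelizable. The middle evaluates circuits that are believed not to be. Three questions remain.

*Equal Capacities.* Where does $\mathsf{Sink}_{\rm eq}[\mathrm{poly}]$ lie between $\mathsf{CC}$ and $\mathsf P$? Our simulation of (G) relies on conservation of the sum of the biases, which fails for (S). Our construction for $\mathsf P$ uses exponentially small capacities, although their logits $\beta_j$ have only $O(\log n)$ bits.

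*Few Iterations.* A constant number of steps stays in $\mathsf{TC}^0$, and our equal-capacity construction uses a large polynomial number. How many steps does one comparator need?

*Training.* The theorems concern expressivity. They do not say whether trained heads make use of the solver's transient.

# Appendix

## A Preliminaries

**Lemma A.1.**

1. The updates (G) and (S) are nonexpansive in $\|\cdot\|_\infty$.
2. Changing all entries of $S$ and $\beta$ by at most $\epsilon$ changes each entry of $A_t$ by at most $(8t+2)\epsilon$.
3. For all $v,i,j$, we have $|A(v)_{ij}-(A_\infty)_{ij}|\le\|c(v)-b\|_1$.
4. For fixed $b$, the map $S\mapsto A_\infty$ is $1$-Lipschitz in the Frobenius norm.

*Proof.* (1) The Jacobians are $I-\gamma\operatorname{diag}(c)+\gamma A^\top A$ and $\operatorname{diag}(c)^{-1}A^\top A$. Since $c_j\le N$, both are nonnegative with unit row sums.

(2) At fixed $v$, each of $\ln A_{ij}$, $\ln c_j$ and $\ln b_j$ changes by at most $2\epsilon$. Since $\gamma b_j,\gamma c_j\le1$, either update changes by at most $4\epsilon$. By (1), $v_t$ changes by at most $4t\epsilon$. Hence $\ln (A_t)_{ij}$ changes by at most $2(4t+1)\epsilon$.

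(3) Write $A(v)_{ij}=(A_\infty)_{ij}e^{a_i-a'_j}$ and $F=A(v)-A_\infty$. If $F_{ij}\ne0$, choose $\theta$ strictly between $a_i$ and $a'_j$. Put $I=\{k:a_k>\theta\}$ and $J=\{k:a'_k>\theta\}$. Then $F$ is positive on $I\times J^c$ and negative on $I^c\times J$, and one of these blocks contains $(i,j)$. The rows of $F$ sum to zero, so the sum of $|F|$ over both blocks equals $-\sum_{k\in J}(c_k-b_k)$.

(4) The function $\sum X_{ij}\ln X_{ij}$ is $1$-strongly convex on $[0,1]^{N\times N}$, and $S$ enters $\Phi$ linearly. ∎

**Score tables.** Our lower bounds share one format. A *score table* partitions the keys into groups and gives each group $g$ an offset $o_g$. Each query $i$ lists some groups, with an integer score $s_{ig}$ for each. A logit matrix *realizes* the table with penalty $\Gamma$ if

$$
S_{ij}=s_{ig}+o_g\qquad(j\in g),
$$

where the unlisted scores $s_{ig}$ are arbitrary numbers at most $-\Gamma$.

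Only the offsets will depend on the input $w$. Each is a constant, possibly plus or minus $H'(2w_k-1)$ for one index $k$, with a common $H'$.

The table *evaluates a circuit $C$ in $T$ steps* if there are a query and two groups $g_0,g_1$ with the following property. For every $w$ and every realization, that query's row of $A_T$ has mass at least $0.99$ on $g_{C(w)}$.

## B Comparators Simulate Gradient Descent

**Proposition B.1.** Let $S,\beta,\gamma$ be rational. Suppose that $T$, $1/\epsilon\ge1$ and the entries of $S$ and $\beta$ are polynomially bounded in the input length. One can construct in logspace a comparator circuit with constant inputs whose outputs encode, in unary, the iterate $v_T$ of (G) to within $\epsilon$.

### B.1 A Formula for the Exponential

For $z\le0$,

$$
e^z=\int_0^1(z-\ln\xi)^+\,d\xi .
$$

Fix an integer $R\ge2$. For $r=1,\dots,R$, let $\lambda_r$ be a rational within $1/R$ of $\ln(R/r)$. Rounding $\xi$ up to a multiple of $1/R$ changes the integral by at most

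$$
1-\frac1R\ln\frac{R^R}{R!}\le\frac{\ln R+1}{R}.
$$

Therefore

$$
\Big|\frac1R\sum_{r=1}^R(z+\lambda_r)^+-e^z\Big|\le\frac{\ln R+2}{R}\qquad(z\le0). \tag{1}
$$

### B.2 The Circuit

Put $U=R^2$ and $\Lambda=T+R+1$. Key $j$ owns one wire for each integer $h\in(-\Lambda U,\Lambda U]$. It *holds* the value $y_j\in\frac1U\mathbb Z$ if wire $h$ carries a one exactly when $h\le Uy_j$. Initially all keys hold $0$.

Identify the residues modulo $NR$ with the pairs $(i,r)$. If $h$ has residue $(i,r)$, assign wire $h$ of key $j$ to query $i$, with priority

$$
h/U+S_{ij}+\lambda_r .
$$

Break ties in a fixed way. The priorities do not depend on the values of the wires. One step of the circuit has three parts.

1. For every query, remove the $\lfloor\gamma U\rfloor$ ones of highest priority among its wires, or all of them if there are fewer.
2. Give key $j$ fresh wires carrying ones. Their number is within $1$ of $\gamma Ub_j$.
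3. Sort the wires of each key, with the ones at the bottom, and keep the lowest $2\Lambda U$.

To remove a single one, take a fresh zero wire and compare it with the query's wires in order of decreasing priority. The fresh wire always receives the OR. It absorbs the first one and changes nothing else. This is the usual comparator implementation of greedy matching. Sorting is done by a sorting network. For polynomial $R$, the circuit for $T$ steps can be printed in logspace.

### B.3 Proof of Proposition B.1

Suppose that the keys hold $y$, with $\|y\|_\infty\le T+1$. Fix a query $i$ and set

$$
\theta=\ln\sum_je^{S_{ij}+y_j}-\ln(\gamma N),\qquad z_j=S_{ij}+y_j-\theta .
$$

Since $\gamma N\le1$, we have $z_j\le0$. Moreover $e^{z_j}=\gamma NA(y)_{ij}$.

Consider the ones of key $j$ with residue $(i,r)$ and priority above $\theta$. Their indices are the members of one residue class in

$$
\big(U(y_j-z_j-\lambda_r),\;Uy_j\big].
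$$

This interval lies within the range of wires, because $\lambda_r\le R$. So their number is within $1$ of $\frac U{NR}(z_j+\lambda_r)^+$.

Sum over $r$ and apply (1). The number of ones of key $j$ that belong to query $i$ and have priority above $\theta$ is within

$$
\Delta=R(\ln R+3)
$$

of $\gamma UA(y)_{ij}$. Summing over $j$, query $i$ has $\gamma U$ ones above $\theta$, up to an error $N\Delta$.

These ones and the removed ones are initial segments of the same order. Hence the two sets differ in at most $N\Delta+1$ elements. Query $i$ therefore removes $\gamma UA(y)_{ij}+O(N\Delta)$ ones from key $j$. After parts 2 and 3, the key holds

$$
y_j+\gamma(b_j-c_j(y))+O(N^2\ln R/R).
$$

Choose a polynomial $R$ for which the error is at most $\epsilon/T$. By Lemma A.1(1) and induction, the circuit holds $v_t$ to within $t\epsilon/T$. Each step of (G) moves a coordinate by at most $1$. Thus $\|y\|_\infty\le T+1$ throughout, and only zeros are discarded. ∎

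## C Both Solvers Simulate Comparators

**Proposition C.1.** Use equal capacities and either (S), or (G) with $\gamma=1/N$. From a comparator circuit one can compute in logspace a score table that evaluates it. The size, scores, offsets, penalty and number of steps are polynomially bounded. Every query lists at most four groups.

**Proof sketch.** We first reduce comparators to one-way averaging. Two large, unbalanced groups of keys then act as clocks. They release and recapture queries on a schedule, so that the solver performs one averaging at a time.

### C.1 One-Way Averaging

We call the coordinates of a real vector $x$ *particles*. The operation $[p\to q]$ moves the amount $(x_p-x_q)^+/2$ from $p$ to $q$. It is continuous and piecewise linear, with doubly stochastic pieces. Hence it is nonexpansive in both $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and it preserves the unit cube.

The next lemma adapts the principle of a counterflow heat exchanger (see Mishchenko and Pshenichka, 2017).

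**Lemma C.2.** From a comparator circuit one can compute in logspace a sequence of one-way averagings and two particles $p^*,q^*$ with the following properties. Each particle starts at $0$, $1/2$, $1$ or the value of a literal. At the end, $x_{p^*}-x_{q^*}\ge3/8$ if the circuit accepts, and $x_{p^*}-x_{q^*}\le-3/8$ otherwise.

*Proof.* Let the circuit have $m\ge1$ gates, and let $k$ be the least power of two with $k\ge128m^2$. Represent each wire by $k$ particles that start at its initial value.

Suppose that a gate sends the AND to wire $p$ and the OR to wire $q$. Apply $[p_i\to q_j]$ for all $(i,j)\in[k]^2$ in lexicographic order. On the exact inputs $(0,0)$, $(0,1)$ and $(1,1)$, nothing moves, which is correct.

Consider the exact input $(1,0)$. Let $z_{ij}$ be the probability that a fair coin shows $j$ heads before it shows $i$ tails. Then

$$
z_{i0}=1,\qquad z_{0j}=0,\qquad z_{ij}=\tfrac12(z_{i,j-1}+z_{i-1,j}),\qquad z_{i,j-1}\ge z_{i-1,j}.
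$$

By induction, $p_i$ and $q_j$ hold $z_{i,j-1}$ and $z_{i-1,j}$ just before they meet. Both hold $z_{ij}$ just afterwards.

Let $Y$ count the tails before the $k$-th head. It has mean $k$ and variance $2k$. The total left on wire $p$ is

$$
\sum_{i=1}^kz_{ik}=\mathbb E(k-Y)^+=\tfrac12\mathbb E|k-Y|\le\tfrac12\sqrt{2k}.
$$

Wire $q$ falls short by the same amount. So on exact inputs a gate has $\ell_1$ error at most $\sqrt{2k}$. By nonexpansiveness, the whole circuit has $\ell_1$ error at most $m\sqrt{2k}\le k/8$.

Applying $[p\to q]$ and then $[q\to p]$ averages two particles. A binary tree of such pairs puts the mean of the output wire on one particle $p^*$. This mean is within $1/8$ of the output bit. Let $q^*$ be an untouched particle of value $1/2$. ∎

### C.2 The Table

Let Lemma C.2 produce $J$ particles and the operations $[p_s\to q_s]$ for $s=1,\dots,L$. Put $(p_{L+1},q_{L+1})=(p^*,q^*)$. Let

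$$
H=C_0(n+J)L^2,
$$

where $C_0$ is a sufficiently large even constant. The constants in $O(\cdot)$ below do not depend on $C_0$.

Both solvers have the form $v_j\leftarrow v_j+\gamma\psi(c_j)$. For (G), $\psi(c)=1-c$. For (S), $\gamma=1$ and $\psi(c)=-\ln c$. In both cases $\psi(c)=1-c+O((1-c)^2)$ near $1$, and

$$
\kappa_\downarrow=-\psi(2)\quad\text{and}\quad\kappa_\uparrow=\psi(1/2)
$$

lie in $[1/2,1]$. We measure *time* by $\tau=\gamma t$.

**Keys.** Each particle is a group of $H$ keys, whose offset is $H$ times the particle's initial value. The clock group $\downarrow$ has $H^3$ keys, and the clock group $\uparrow$ has $2H^3+JL$ keys. Both clocks have offset $0$.

**Private queries.** These list a single group, with score $0$. There are $H-1$ for each particle, $2H^3$ for $\downarrow$, and $H^3$ for $\uparrow$.

**Scheduled queries.** For every $s\le L+1$ and every particle $p$, the query $(s,p)$ lists

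$$
p:\ 0,\qquad \downarrow:\ \lfloor\kappa_\downarrow(s-1)H^2\rfloor,\qquad \uparrow:\ -\lfloor\kappa_\uparrow sH^2\rfloor .
$$

Any integers within $1$ of the unrounded scores would also do. The query $(s,q_s)$ additionally lists $p_s$, with score $0$.

There are $N=JH+JL+3H^3=O(H^3)$ keys and equally many queries. The penalty is $H^4$. We stop at time $LH^2+4H$.

### C.3 Proof of Proposition C.1

Keys in one group always share a bias $v_g$. Define the *level* of a group by

$$
x_g=o_g+v_g+\ln(|g|/H).
$$

A query divides its mass among the groups in proportion to $e^{s_{ig}+x_g}$. We show by induction over the steps that

$$
x_p\in[-H/4,\,5H/4]\ \text{ for all particles},\qquad |x_\downarrow+\kappa_\downarrow\tau|\le H/8,\qquad |x_\uparrow-\kappa_\uparrow\tau|\le H/8. \tag{2}
$$

This holds at time $0$. Assume it up to the current step. Then all levels and listed scores are $O(H^3)$. So the total mass sent to unlisted groups is $O(e^{-H})$.

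**The clocks.** There are only $J(L+1)$ scheduled queries. The keys of the two clocks therefore have loads $2+O(JL/H^3)$ and $1/2+O(JL/H^3)$. The clock levels start at $O(\ln H)$. Over time $O(LH^2)$, their deviation from linear motion grows by $O(JL^2/H)=O(1)$. This preserves the clock bounds in (2).

**The schedule.** Let *window* $s$ be the time interval $[(s-1)H^2,sH^2]$. Its *core* is obtained by removing length $4H$ at each end. Up to an error $H/8+1$, a query $(s,p)$ sees the two clocks with exponents

$$
\kappa_\downarrow\big((s-1)H^2-\tau\big)\qquad\text{and}\qquad\kappa_\uparrow\big(\tau-sH^2\big).
$$

In the core, both expressions are at most $-2H$. By (2), the query then gives the clocks mass $O(e^{-H/2})$. At distance at least $4H$ from the window, one expression is at least $2H$. The query then gives the particles mass $O(e^{-H/2})$.

It follows that every particle key has load $1+O(1/H)$ at all times. Hence each particle moves by $O(1)$ during the part of a window outside its core.

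**One window.** Put $d=x_{p_s}-x_{q_s}$ and $\sigma(d)=1/(1+e^{-d})$. In the core of window $s$, up to $O(H^{-2})$, the loads are

- $1+\sigma(d)/H$ for the keys of $p_s$;
- $1-\sigma(d)/H$ for the keys of $q_s$;
- $1$ for all other particle keys.

One step therefore moves $\gamma\sigma(d)/H$ from $x_{p_s}$ to $x_{q_s}$, with an error $O(\gamma/H^2)$ in each particle level. A window has $H^2/\gamma$ steps, so these errors total $O(1)$. In particular, $x_{p_s}+x_{q_s}$ and all other particle levels change by $O(1)$.

Let $d_0\le3H/2$ be the value of $d$ at the start of the window. We make three observations.

- The increases of $d$ during the window total $O(1)$.
- When $d\le-\ln H$, we have $\sigma(d)\le1/H$, so the decreases in such steps total $O(1)$. A single step changes $d$ by $O(1/H)$. Thus $d\ge\min(d_0,0)-O(\ln H)$ throughout.
- When $d\ge3$, we have $2\sigma(d)\ge1.9$. If this held in the whole core, $d$ would fall by at least $1.9H-O(1)$, which contradicts $d_0\le3H/2$. So $d$ drops below $3$, and it ends at most $O(1)$.

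The window thus ends with $d=\min(d_0,0)+O(\ln H)$. In other words, it performs $[p_s\to q_s]$ with error $O(\ln H)$ in $\|\cdot\|_\infty$. During the window, all particle levels stay within $O(\ln H)$ of the range that they occupied at its start.

**All windows.** By nonexpansiveness, at the end of each window the levels equal $H$ times the values in Lemma C.2, up to $O(L\ln H)$. Since $L\le\sqrt H$, this error is at most $H/16$ for large $C_0$. Together with the bound inside a window, this preserves the particle bounds in (2).

At the stopping time, $|x_{p^*}-x_{q^*}|\ge H/4-O(1)$, and the sign gives the output of the circuit. This time lies in the core of window $L+1$. So the query $(L+1,q^*)$ gives mass at least $0.99$ to $g_1=p^*$ if the circuit accepts, and to $g_0=q^*$ otherwise. ∎

## D Sinkhorn Steps with Learned Capacities

Consider a monotone circuit with layers

$$
\mathcal C_0,\ \mathcal R_1,\ \mathcal C_1,\ \dots,\ \mathcal R_D,\ \mathcal C_D .
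$$

The layer $\mathcal C_0$ consists of literals, each $\mathcal R_\ell$ of OR gates, and each later $\mathcal C_\ell$ of AND gates. Wires join consecutive layers. Every gate has a predecessor, and every literal is used. Two gates $g_1,g_0\in\mathcal C_D$ compute the output and its negation. De Morgan's laws and gates of fan-in one put a circuit of depth $D'$ in this form with $D=O(D')$.

**Proposition D.1.** From such a circuit one can compute in logspace a score table and a vector $\beta$ for which (S) evaluates the circuit in $D$ steps. All numbers are polynomially bounded integers. If fan-in and fan-out are at most two, every query lists at most four groups.

*Proof.* **The table.** Add a layer $\mathcal R_{D+1}$ containing one gate $r=g_0\vee g_1$. Give every OR gate without a successor, including $r$, a dummy successor of fan-in one in the next layer.

The OR gates are the queries, and all other nodes are key groups. A query lists its predecessors and successors, with score $0$. Duplicate $r$ and the key of its dummy successor as needed to obtain $N>n$ queries and $N$ keys. Put

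$$
H=(4D+1)\lceil\log_2N\rceil+5,\qquad f_\ell(t)=H(\ell^2-\ell-1-2\ell t),\qquad m_t=-Ht(t+1).
$$

A key in $\mathcal C_\ell$ has $\beta_j=-2H\ell$. Its offset is $f_\ell(0)$ if $\ell\ge1$. A literal has offset $H$ if it is true and $-H$ if it is false.

**Reduction to maxima and minima.** Let $y_j$ be the bias plus the offset. A common shift of all biases does not affect attention, so we may replace $\ln b$ by $\beta$. Then (S) reads

$$
x_i=\ln\sum_je^{s_{ij}+y_j},\qquad y'_j=\beta_j-\ln\sum_ie^{s_{ij}-x_i}.
$$

Replacing each log-sum-exp by a maximum changes $y'$ by at most $2\ln N$ and gives

$$
x_i=\max_j(s_{ij}+y_j),\qquad y_j'=\beta_j+\min_i(x_i-s_{ij}). \tag{3}
$$

By Lemma A.1(1), the two trajectories differ by at most $2D\ln N$ after $D$ steps.

If (3) is restricted to the wires, all values remain $O(HD^2)$ for $D$ steps. Take the penalty to be a sufficiently large constant multiple of $HD^2$. Then unlisted pairs never affect (3).

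**Induction statement.** After $t\le D$ steps of (3):

- a key in $\mathcal C_t$ has $y=m_t+H$ if its node is true, and $y=m_t-H$ if it is false;
- a key in $\mathcal C_\ell$ with $\ell>t$ has $y=f_\ell(t)$.

**Induction proof.** The case $t=0$ holds by the choice of offsets. For $t<D$, use the identities

$$
f_{t+1}(t)=m_t-H,\qquad f_{t+2}(t)=m_t+H,\qquad f_\ell(t)-f_{\ell-1}(t)=2H(\ell-1-t).
$$

A query in $\mathcal R_{t+1}$ sees its successors at $m_t-H$. So $x=m_t\pm H$, according to the OR of its predecessors. A query in $\mathcal R_\ell$ with $\ell\ge t+2$ has $x=f_\ell(t)$, attained at a successor.

A key in $\mathcal C_{t+1}$ sees its successors, if any, at $m_t+H$. So its minimum is $m_t\pm H$, according to the AND of its predecessors. Adding $-2H(t+1)$ gives $m_{t+1}\pm H$. A key in a later layer $\mathcal C_\ell$ has minimum $f_\ell(t)$ and moves to $f_\ell(t+1)$. This completes the induction.

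**Output.** After $D$ steps of (3), the query $r$ sees the true one of $g_0,g_1$ at $m_D+H$. It sees every other key at $m_D-H$ or lower. Under (S), the gap is at least $2H-4D\ln N\ge H$. So the other keys receive mass at most $Ne^{-H}<0.01$. ∎

## E Proof of Theorems 3.1 and 3.2

**Lower bounds.** We realize a score table inside a transformer. Number the groups by integers in $[N]$. Suppose that query $i$ lists a set $G_i$ of at most four groups. Let $\pi_i$ be the polynomial of degree less than $|G_i|$ that interpolates its scores. For a polynomially large $\Gamma'$, the polynomial

$$
\pi_i(z)-\Gamma'\prod_{g\in G_i}(z-g)^2
$$

takes the listed scores on $G_i$ and is at most $-\Gamma$ on all other groups. It has degree at most eight, and its coefficients are rationals with $O(\log n)$ bits.

Use these coefficients, followed by $1$, as the query vector. Use $(1,g,\dots,g^8,o_g)$ as the key vector. Their inner products realize the table. Sanford et al. (2023) use a related encoding for sparse attention.

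Everything except the input-dependent part of $o_g$ goes into the positional encodings, including $\beta$. Two softmax heads in a first layer fetch that part, one head for each sign. A token attends to position $k$ through the logits $\Gamma''(2kj-j^2)$, and it attends to a blank if it needs no bit. For a polynomially large $\Gamma''$, the copying error is negligible by Lemma A.1(2).

Give the value $1$ to $g_1$, the value $-1$ to $g_0$, and $0$ to all other keys. Place the distinguished query at the last token. The output then has the correct sign and magnitude above $1/2$.

Applying Proposition C.1 to uniform comparator circuits gives

$$
\mathsf{CC}\subseteq\mathsf{Grad}_{\rm eq}[\mathrm{poly}]\cap\mathsf{Sink}_{\rm eq}[\mathrm{poly}].
$$

Languages in $\mathsf P$ have uniform layered circuits with fan-in and fan-out two. So Proposition D.1 gives $\mathsf P\subseteq\mathsf{Sink}[\mathrm{poly}]$. For unbounded fan-in, use one-hot group vectors in place of the powers of $g$. This gives $\mathsf{AC}^k\subseteq\mathsf{Sink}[\log^kn]$.

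**Upper bounds.** Attention takes convex combinations, and the number of layers is constant. Hence all activations are polynomially bounded. By Lemma A.1(2), every layer has a polynomial Lipschitz constant on that range. It therefore suffices to compute each head to inverse-polynomial accuracy and to round all activations to $O(\log n)$ bits. Everything outside the heads is then in $\mathsf{TC}^0$.

For (G), Proposition B.1 evaluates all heads of a layer with one batch of comparator circuits. The closure property in Section 2.2 gives $\mathsf{Grad}[\mathrm{poly}]\subseteq\mathsf{CC}$.

For (S), nonexpansiveness gives $\|v_t\|_\infty\le t\|v_1\|_\infty$, which is polynomially bounded. One step can be approximated in $\mathsf{TC}^0$, and errors add over the steps by Lemma A.1(1). Thus $T$ steps need threshold depth $O(T)$ and polynomial size. This gives $\mathsf{Sink}[\log^kn]\subseteq\mathsf{TC}^k$ and $\mathsf{Sink}[\mathrm{poly}]\subseteq\mathsf P$. ∎

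## F Proof of Theorem 3.3

### F.1 Matching Computes the Limit

By Lemma A.1(3) and (4), $A_\infty$ has a polynomial Lipschitz constant in $S$ and $\beta$. As in Appendix E, it suffices to approximate one head to inverse-polynomial accuracy. Let $|S_{ij}|\le B$, and let $U$ be a large polynomial.

**Discretization.** Round the capacities to positive multiples of $1/U$ with sum $N$, at $\ell_1$ distance $O(N/U)$. By Lemma A.1(3), this changes each entry of $A_\infty$ by $O(N/U)$. We now work with the rounded capacities.

Write $\Phi(X)=\sum_{ij}\phi_{ij}(X_{ij})$. Join row $i$ to column $j$ by $U$ parallel edges, where edge $y$ costs

$$
U\big[\phi_{ij}(y/U)-\phi_{ij}((y-1)/U)\big].
$$

Round these costs to multiples of $1/U$, with error at most $1/U$. Select a cheapest set of edges in which every row has degree $U$ and column $j$ has degree $Ub_j$. Let $UX_{ij}$ count the selected edges between $i$ and $j$.

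By convexity, the unrounded cost of a selection is at least $U\Phi(X)$. Equality holds if the first edges of each bundle are selected. By integrality of the transportation polytope, $UA_\infty$ has an entrywise rounding with the same row and column sums. Comparing with that rounding and using strong convexity gives

$$
\tfrac12\|X-A_\infty\|_F^2\le\Phi(X)-\Phi(A_\infty)\le\frac{N^2(B+1+\ln U)+2N}{U}.
$$

So every optimal selection is accurate enough.

**Reading an entry.** Scale the costs to integers and multiply them by $U+1$. Add $1$ on the edges between $i$ and $j$. The optimal cost modulo $U+1$ is then $UX_{ij}$ for some optimal selection. All entries can be treated in parallel.

**Reduction to matching.** Replace every row and column by as many copies as its required degree. Replace every edge $e$ by two new vertices joined at cost $0$. Join one of them to all copies of its row, at the cost of $e$. Join the other to all copies of its column, at cost $0$. The resulting graph is bipartite, and its perfect matchings give exactly the feasible selections, at the same cost.

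Subtracting the costs from a large integer gives a maximum-weight matching problem with positive, polynomially bounded weights. Kao et al. (2001) show that its value is the matching number of the *unfolded graph*. That graph replaces each edge $uv$ of weight $k$ by the edges $u^av^{k+1-a}$ for $1\le a\le k$. A matching number can be found by parallel perfect-matching tests with dummy vertices. All these transformations are in $\mathsf{TC}^0$, so $\mathsf{Limit}\subseteq\mathsf{TC}^0(\mathrm{Match})$.

### F.2 The Limit Computes Matching

Let $M$ be an $N\times N$ biadjacency matrix with matching number $\nu$. Take equal capacities and $S=4N^2M$. Compare $\Phi(A_\infty)$ with the value of $\Phi$ at a permutation matrix that extends a maximum matching. Since $\sum X_{ij}\ln X_{ij}\ge-N\ln N$ on the feasible set,

$$
\langle M,A_\infty\rangle\ge\nu-1/4. \tag{4}
$$

Suppose that the graph is a disjoint union of several graphs. On each of them, the restriction of $A_\infty$ to the edges is a fractional matching. Its mass is therefore at most that graph's matching number. By (4), each mass is within $1/4$ of the corresponding matching number.

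We now simulate a circuit layer by layer, keeping all wire values at every token. Use one-hot positional encodings. The following operations are available.

- A ReLU layer evaluates threshold gates.
- A ReLU layer multiplies $x\in[0,1]$ by a bit $a$, as $(x+a-1)^+$.
- A head with zero logits and value weight $N$ sums over all tokens.

These operations distribute the input bits and evaluate all ordinary gates.

For a layer of matching gates, let $M$ describe the disjoint union of their graphs, padded with isolated vertices. Token $i$ selects row $i$ of $M$. A head with one-hot keys and values delivers row $i$ of $A_\infty$ to it. Each token computes the mass on its own edges, and a summing head collects the total for each gate. A difference of two ReLUs converts each total into the exact output bit. Hence $\mathsf{TC}^0(\mathrm{Match})\subseteq\mathsf{Limit}_{\rm eq}$.

### F.3 Containment in NC and CC

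Containment in $\mathsf{NC}$ was recalled in Section 2.2. For $\mathsf{CC}$, take $S=4N^2M$ and equal capacities again. A minimizer of $\Psi$ has the form

$$
v^*_j=-\ln\sum_ie^{S_{ij}-x_i}
$$

for some $x$. After a common shift, it therefore satisfies $\|v^*\|_\infty\le4N^2$.

The function $\Psi$ is convex and $N$-smooth. The standard bound for gradient descent with $\gamma=1/N$ gives

$$
\|c(v_t)-\mathbf 1\|_2^2\le2N\big(\Psi(v_t)-\Psi(v^*)\big)\le\frac{N^2\|v^*\|_2^2}{t}\le\frac{16N^7}{t}.
$$

By Lemma A.1(3), polynomially many steps approximate $\langle M,A_\infty\rangle$ to within $1/8$. This determines $\nu$ by (4). Proposition B.1 thus places bipartite matching in $\mathsf{CC}$, and the closure property gives $\mathsf{TC}^0(\mathrm{Match})\subseteq\mathsf{CC}$. This last containment is close in spirit to the salary-adjustment process of Crawford and Knoer (1981), which solves assignment problems by deferred acceptance. ∎
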